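# How Much Prior Ignorance Can Imperfect Observations Overcome? An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a random variable is seen only through a noisy mechanism, and that our prior beliefs about it form an arbitrary set of distributions. When can these beliefs be extended to a set of priors that learns from the data? For a known mechanism we give a necessary and sufficient condition, valid for finite and for continuous variables: the prior probability of each open set must be at least a constant times a fixed power of the prior density of an observation. Under this condition every distribution can be learned, with no assumption on its form or its tails. This determines exactly the quantities about which one can afford to be ignorant. For additive noise the set of priors can also be made translation invariant. For a categorical variable with an unknown mechanism, we show that the imprecise Dirichlet model itself can learn, provided that categories absent from the population are believed never to be reported. This proviso is necessary, and it follows from Walley's representation invariance principle once the principle is applied to the observations too.

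**Keywords.** Prior Near-Ignorance, Imperfect Observational Mechanism, Posterior Consistency, Imprecise Dirichlet Model, Representation Invariance.

## 1 Introduction

Consider a process that produces independent *ideal symbols* from an unknown distribution. We do not see them: a fallible mechanism turns each one into an *actual symbol*. How little may we assume about the ideal symbols, if we still want to learn their distribution?

With perfect observations we may assume very little. Walley's *imprecise Dirichlet model* (IDM) [18] starts from vacuous probabilities, and these converge to the observed frequencies. The same holds for its nonparametric version [1]. Piatti, Zaffalon and Trojani [13] discovered that arbitrarily small probabilities of error leave the IDM vacuous forever. They asked how the use of the IDM can then be justified, and whether any model of prior ignorance can learn from imperfect observations.

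The answers so far have been mostly negative. On a finite alphabet, a positive likelihood leaves every near-ignorance set of priors vacuous [14], and later models have given up near-ignorance in order to learn [10]. The closest positive result is due to Benavoli and Zaffalon [2]: in one-parameter exponential families, conjugate near-ignorance sets can avoid vacuity when the priors are supported on the whole real line. We know of no criterion for general prior beliefs, and of no positive result under near-ignorance when the whole distribution is unknown. The usual theory of posterior consistency [15, 19] does not provide one. It relies on prior mass near the truth, and under ignorance the infimum of that mass is zero.

In Section 3 we solve the problem for known mechanisms that can make every kind of mistake, under the regularity conditions of Section 2. Theorem 1 characterizes all the prior beliefs about the ideal symbol from which learning is possible. If they allow one distribution of full support to be learned, they allow all distributions to be learned. On the real line with normal errors, for example, one can be ignorant about an event and still learn if and only if both the event and its complement are unbounded. In particular, one can be ignorant about every value of the distribution function. Section 3.5 achieves this with a translation-invariant model.

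On a finite alphabet with a known mechanism, the criterion confirms the negative result. But a known mechanism is itself substantial information about the actual symbols. In Section 4 we drop this information and find when the IDM can learn. Walley's own invariance principle puts us in the favourable case, and it removes the discontinuity at zero error found in [13].

## 2 Sets of Priors and Imperfect Observations

The ideal symbol X takes values in a locally compact, separable, metrizable space $\mathcal X$ with at least two points, such as a finite set or $\mathbb R^d$. Its distribution $\theta$ belongs to the set $\Theta$ of all Borel probability measures on $\mathcal X$, with the weak topology. We write $\theta(f):=\int f\,d\theta$.

### 2.1 The Observational Mechanism

Given $\mathrm X=x$, the actual symbol O has a jointly measurable density $\lambda(o\,|\,x)$ with respect to a $\sigma$-finite measure on a space $\mathcal O$. The density of O and the likelihood of a dataset $\mathbf o=(o_1,\dots,o_N)$ are
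$$\xi_\theta(o):=\int\lambda(o\,|\,x)\,\theta(dx),\qquad L(\theta;\mathbf o):=\prod_{i=1}^N\xi_\theta(o_i).$$
We use the same formulas when $\theta$ has total mass less than one. Both are increasing in $\theta$. In Sections 2 and 3 we assume the following.

- **(A1)** For each $o$, the function $\lambda(o\,|\,\cdot)$ is continuous, strictly positive, and vanishes at infinity.
- **(A2)** Distinct elements of $\Theta$ give distinct distributions of O.
- **(A3)** For all $o,o'$ there are $a,C>0$ such that $\lambda(o\,|\,x)\le C\lambda(o'\,|\,x)^a$ for all $x$.

These conditions hold for every non-singular emission matrix without zero elements. They also hold for additive normal, Laplace, logistic and Student noise.

Fix any $o_0\in\mathcal O$ and put
$$\eta(x):=\frac{\lambda(o_0\,|\,x)}{\max_{x'}\lambda(o_0\,|\,x')}\in(0,1].$$
Let $\mathcal O_m$ be the set of those $o$ for which $\eta^m/m\le\lambda(o\,|\,\cdot)\le m\eta^{1/m}$. These sets are measurable, and by (A3) they increase to $\mathcal O$. Jensen's inequality gives
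$$\theta(\eta)^m/m\ \le\ \xi_\theta(o)\ \le\ m\,\theta(\eta)^{1/m}\qquad(o\in\mathcal O_m,\ \theta\in\Theta).\tag{1}$$
Every likelihood is therefore positive and bounded, and Bayes rule always applies.

### 2.2 Prior Ignorance and Learning

A prior $\Pi$ on $\Theta$ has the *predictive distribution* $t_\Pi:=\int\theta\,\Pi(d\theta)$. A non-empty set of priors $\mathcal M$ has the *predictive set* $\{t_\Pi:\Pi\in\mathcal M\}$, which describes the prior beliefs about X.

**Definition 1.** *The set $\mathcal M$ is* vacuous *for a bounded measurable function $f$ if $\inf_{\mathcal M}t_\Pi(f)=\inf f$ and $\sup_{\mathcal M}t_\Pi(f)=\sup f$.*

**Definition 2.** *The set $\mathcal M$* learns *$\theta^*$ if, for every neighbourhood $V$ of $\theta^*$,*
$$\sup_{\Pi\in\mathcal M}\Pi(\Theta\setminus V\,|\,o_1,\dots,o_N)\to0$$
*almost surely when the $o_i$ are drawn independently from $\xi_{\theta^*}$.*

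In that case the lower and upper posterior probabilities of $\{\mathrm X\in A\}$ both converge to $\theta^*(A)$, whenever $\theta^*$ gives no mass to the boundary of $A$. Learning passes from $\mathcal M$ to its convex hull, because the posterior of a mixture is a mixture of posteriors.

## 3 Learning with a Known Observational Mechanism

### 3.1 A Sufficient Condition

There are two difficulties. The priors may give arbitrarily little mass to the neighbourhoods of the truth, and a few extreme observations may dominate the likelihood. We first set the extreme observations aside and bound the likelihood of the others. The compactness argument is that of Kiefer and Wolfowitz [8]. The additional factor $\theta(\eta)^n$ is what will permit ignorance.

**Lemma 1.** *Let $V$ be an open neighbourhood of $\theta^*$ and let $n\ge1$. There is $c>0$ such that, for each $\delta\in(0,c/2)$, there are a measurable set $E\subseteq\mathcal O$, an open neighbourhood $W$ of $\theta^*$ and a constant $C$ with the following property. Almost surely, for all large $N$, fewer than $\delta N$ observations lie outside $E$, and*
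$$R_N(\theta):=\prod_{i\le N:\ o_i\in E}\frac{\xi_\theta(o_i)}{\xi_{\theta^*}(o_i)}$$
*satisfies*
$$R_N(\theta)\ge e^{-\delta N}\ \text{ for }\theta\in W,\qquad R_N(\theta)\le Ce^{-cN}\theta(\eta)^n\ \text{ for }\theta\in\Theta\setminus V.$$

*Proof.* Let $P^*$ be the distribution with density $\xi_{\theta^*}$. The measures on $\mathcal X$ of mass at most one form a compact metrizable space under vague convergence, which induces the weak topology on $\Theta$. The closure $F$ of $\Theta\setminus V$ in this space does not contain $\theta^*$.

By (A1), $\xi_\theta(o)$ is vaguely continuous in $\theta$. So is
$$\rho(\theta):=\int\sqrt{\xi_\theta/\xi_{\theta^*}}\,dP^*,$$
because the integrands are bounded in $L^2(P^*)$ and hence uniformly integrable. By the Cauchy–Schwarz inequality and (A2), $\rho<1$ on $F$. Choose $c\in(0,1/2)$ with $\rho\le1-2c$ on $F$.

Let $W_m$ be the open ball of radius $1/m$ around $\theta^*$ in $\Theta$. The sets
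$$E_m:=\Big\{o\in\mathcal O_m:\ \xi_{\theta^*}(o)\ge\tfrac1m,\ \inf_{\theta\in W_m}\xi_\theta(o)\ge e^{-\delta}\xi_{\theta^*}(o)\Big\}$$
are measurable and increase to $\mathcal O$. Fix $m$ with $P^*(E_m)>1-\delta$, and put $E:=E_m$ and $W:=W_m$. The lower bound on $R_N$ is immediate, and eventually the number $a$ of observations in $E$ exceeds $(1-\delta)N$.

The functions $1_E\sqrt{\xi_\theta/\xi_{\theta^*}}$ are bounded by $m$ and continuous in $\theta$ on the compact set $F$. By the uniform strong law [6], their sample means converge to their expectations uniformly on $F$. Since $\log u\le2(\sqrt u-1)$, we eventually have, throughout $F$,
$$\log R_N\le2N\big[(1-2c+\delta)-(1-\delta)\big]\le-2cN.$$

By (1) we also have $R_N(\theta)\le(m^2\theta(\eta)^{1/m})^a$ on $\Theta$. Put $\beta:=nm/a$, which is eventually at most $1/2$. For $\theta\in\Theta\setminus V$, the two bounds give
$$R_N(\theta)=R_N(\theta)^\beta R_N(\theta)^{1-\beta}\le m^{2nm}\,\theta(\eta)^n\,e^{-cN}.\qquad\square$$

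We shall not estimate the likelihood of the extreme observations at all. Instead we compare $\theta$ with a mixture that retains a small part of $\theta$, so that this likelihood cancels. Comparison with mixtures is a known device for maximum likelihood [12]. For $W\subseteq\Theta$ and $v\in(0,1)$ define
$$L_{W,v}(\theta;\mathbf o):=\inf_{H\in W}L\big(\tfrac v2\theta+(1-v)H;\ \mathbf o\big).$$
This function is upper semicontinuous in $\theta$, hence measurable.

**Lemma 2.** *Let $n\ge1$. Suppose that for every non-empty open $W\subseteq\Theta$ and every $v\in\{\frac12,\frac13,\dots\}$ there is $\gamma>0$ such that*
$$\int L(\theta;\mathbf o)\,\Pi(d\theta)\ \ge\ \gamma\int\theta(\eta)^n\,L_{W,v}(\theta;\mathbf o)\,\Pi(d\theta)\tag{2}$$
*for all $\Pi\in\mathcal M$ and all datasets $\mathbf o$. Then $\mathcal M$ learns every $\theta^*\in\Theta$, and the convergence in Definition 2 is exponentially fast.*

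*Proof.* Given $\theta^*$ and an open neighbourhood $V$, take $c$ from Lemma 1. Choose $v<c/2$ so small that
$$(1-v)\,e^{-v}\,(v/2)^v\ge e^{-c/2},$$
and apply the lemma with $\delta=v$. Let $\mathbf b$ consist of the observations outside $E$, and put
$$D:=\prod_{i\le N:\ o_i\in E}\xi_{\theta^*}(o_i),\qquad J:=\int\theta(\eta)^nL(\theta;\mathbf b)\,\Pi(d\theta)\in(0,\infty).$$
Since $L(\theta;\mathbf o)=D\,R_N(\theta)\,L(\theta;\mathbf b)$, we have for large $N$
$$\int_{\Theta\setminus V}L(\theta;\mathbf o)\,\Pi(d\theta)\le Ce^{-cN}DJ.$$

In $L_{W,v}$, keep only the term $(1-v)H$ for the observations in $E$, and only the term $\frac v2\theta$ for the others. This gives
$$L_{W,v}(\theta;\mathbf o)\ge(1-v)^Ne^{-vN}(v/2)^{vN}D\,L(\theta;\mathbf b)\ge e^{-cN/2}D\,L(\theta;\mathbf b).$$
By (2), $\int L\,d\Pi\ge\gamma e^{-cN/2}DJ$. Hence $\Pi(\Theta\setminus V\,|\,\mathbf o)\le(C/\gamma)e^{-cN/2}$. Neither this bound nor the time from which it holds depends on $\Pi$. □

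### 3.2 The Exact Criterion

For a predictive distribution $t$, the number $t(\eta)$ is proportional to the prior density of the actual symbol $o_0$. The main result compares it with the prior probabilities at the ideal level.

**Theorem 1.** *For any non-empty set $\mathcal T\subseteq\Theta$, the following statements are equivalent.*

1. *Some set of priors with predictive set $\mathcal T$ learns every distribution in $\Theta$.*
2. *Some set of priors with predictive set $\mathcal T$ learns at least one distribution of full support.*
3. *There is an integer $n\ge1$ such that*
$$\inf_{t\in\mathcal T}\frac{t(U)}{t(\eta)^n}>0\qquad\text{for every non-empty open }U\subseteq\mathcal X.\tag{3}$$

*When they hold, the learning in Statement 1 can be made exponentially fast.*

*Proof.* Statement 1 implies Statement 2, since $\mathcal X$ is separable and so carries a distribution of full support.

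*Statement 2 implies Statement 3.* Let $\mathcal M$ learn $\theta^*$ of full support. The set $V_0:=\{\theta:\theta(\eta)>\theta^*(\eta)/2\}$ is a neighbourhood of $\theta^*$. Hence there is a dataset $\mathbf o$ with $\Pi(V_0\,|\,\mathbf o)\ge1/2$ for all $\Pi\in\mathcal M$. By (1), there are $n\ge1$ and $c,C>0$ with $c\,\theta(\eta)^n\le L(\theta;\mathbf o)\le C$. Jensen's inequality yields
$$C\,\Pi(V_0)\ge\int_{V_0}L\,d\Pi\ge\frac12\int L\,d\Pi\ge\frac c2\,t_\Pi(\eta)^n.\tag{4}$$

Now let $U$ be open and non-empty. The set $V_U:=\{\theta:\theta(U)>\theta^*(U)/2\}$ is also a neighbourhood of $\theta^*$, so some dataset $\mathbf o'$ gives it posterior probability at least $1/2$ under every $\Pi\in\mathcal M$. By (1), the likelihood of $\mathbf o'$ is bounded above on $\Theta$ and bounded away from zero on $V_0$. Thus $\Pi(V_U)\ge c_U\Pi(V_0)$, with $c_U>0$ independent of $\Pi$. Finally, $t_\Pi(U)\ge\Pi(V_U)\,\theta^*(U)/2$. Together with (4) this proves (3), with the same $n$ for all $U$.

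*Statement 3 implies Statement 1.* Enumerate as $(W_\ell,v_\ell)$, $\ell=1,2,\dots$, all pairs formed by a non-empty member of a countable base of $\Theta$ and a number in $\{\frac12,\frac13,\dots\}$.

Averages of finitely many point masses are dense in $\Theta$. Taking small balls around the atoms of such an average in $W_\ell$, we find non-empty open sets $U_1,\dots,U_p$ such that $\frac1p\sum_jG_j\in W_\ell$ whenever $G_j\in\Theta$ and $G_j(U_j)=1$ for all $j$.

Fix $t\in\mathcal T$, and put $\tau:=t(\eta)^n\le1$ and
$$H_\ell:=\frac1p\sum_{j=1}^pt(\,\cdot\,|\,U_j)\in W_\ell.$$
By (3) there is $c_\ell\in(0,1]$, independent of $t$, such that $\tau c_\ell H_\ell\le t$ as measures. Define
$$T_\ell\theta:=v_\ell\theta+(1-v_\ell)H_\ell,\qquad q_\ell:=c_\ell\,2^{-\ell}/3.$$
For each non-empty finite word $w=\ell_1\cdots\ell_j$, put
$$\theta_w:=T_{\ell_j}\cdots T_{\ell_1}t,\qquad q_w:=q_{\ell_1}\cdots q_{\ell_j}.$$
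The measure $\theta_w$ is a convex combination of $t,H_{\ell_1},\dots,H_{\ell_j}$, so $\tau c_{\ell_1}\cdots c_{\ell_j}\theta_w\le t$. Summing over the words,
$$\sum_w\tau q_w\theta_w\ \le\ t\sum_{j\ge1}3^{-j}\ =\ t/2.$$
In particular $Q:=\sum_w\tau q_w\le1/2$, and
$$t':=\frac{t-\sum_w\tau q_w\theta_w}{1-Q}$$
is a probability measure with $t'\le2t$. Let $\Pi_t$ give mass $1-Q$ to $t'$ and mass $\tau q_w$ to each $\theta_w$. Its predictive distribution is exactly $t$.

It remains to check (2). Given $W$ and $v$, choose $\ell$ with $W_\ell\subseteq W$ and $v_\ell=v$. We omit the dataset from the notation. By monotonicity and $t\ge t'/2$,
$$L(\theta_\ell)\ge L_{W,v}(t'),\qquad L(\theta_{w\ell})\ge L_{W,v}(\theta_w).$$
Keeping only the words that end in $\ell$, we obtain
$$\int L\,d\Pi_t\ \ge\ q_\ell\Big(\tau L_{W,v}(t')+\sum_w\tau q_wL_{W,v}(\theta_w)\Big)\ \ge\ 2^{-n}q_\ell\int\theta(\eta)^nL_{W,v}\,d\Pi_t.$$
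The last step uses $t'(\eta)^n\le2^n\tau$ and $\theta_w(\eta)\le1$. The constant $2^{-n}q_\ell$ does not depend on $t$, so Lemma 2 applies to $\{\Pi_t:t\in\mathcal T\}$. □

**Corollary 1.**

1. *If $\mathcal X$ is compact, the statements of Theorem 1 hold if and only if every non-empty open set has positive lower prior probability.*
2. *Let $\mathcal X$ be non-compact, and let $f$ be bounded and measurable. There is a set of priors that is vacuous for $f$ and learns every distribution if and only if*
$$\liminf_{x\to\infty}f(x)=\inf f\quad\text{and}\quad\limsup_{x\to\infty}f(x)=\sup f,\tag{5}$$
*where $x\to\infty$ means that $x$ leaves every compact set. One set of priors serves for all such $f$ at once.*

*Proof.* If $\mathcal X$ is compact, then $\eta$ is bounded away from zero, which gives the first statement.

For the second, take $t_0$ of full support and consider the distributions
$$t_x:=(1-\eta(x))\,\delta_x+\eta(x)\,t_0,\qquad x\in\mathcal X.$$
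We have $t_x(\eta)\le2\eta(x)$ and $t_x(U)\ge\eta(x)t_0(U)$, so (3) holds with $n=1$. Since $\eta$ vanishes at infinity, the set of priors given by Theorem 1 is vacuous for every $f$ satisfying (5).

Conversely, suppose that $f\le\sup f-\varepsilon$ outside a compact set $K$, with $\varepsilon>0$, and that $t_j(f)\to\sup f$. Then $t_j(\mathcal X\setminus K)\to0$ while $t_j(\eta)$ stays away from zero, which contradicts (3). The infimum is treated in the same way. □

### 3.3 Examples

**Example 1.** For a finite alphabet, the first part of Corollary 1 requires a positive lower probability for every category. This is the obstruction found in [13, 14].

**Example 2.** Let $\mathrm O=\mathrm X+\mathrm Z$ on the real line, with Z standard normal. Every bounded monotone function satisfies (5). So there is a set of priors with
$$\underline P(\mathrm X\le a)=0,\qquad\overline P(\mathrm X\le a)=1\qquad\text{for all }a,$$
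whose lower and upper posterior probabilities converge to the true distribution function at all its continuity points, whatever that function is. No set that gives upper probability one to a bounded interval can do the same.

**Example 3.** Fix $\sigma>0$ and let $\mathcal T$ consist of the normal distributions $N(a,\sigma^2)$, $a\in\mathbb R$. For a bounded non-empty open set $U$, we have $\log t(U)=-a^2/(2\sigma^2)+O(1+|a|)$. Take $o_0=0$.

With standard normal noise, $\log t(\eta)=-a^2/(2+2\sigma^2)+O(1)$, so (3) holds for $n>1+\sigma^{-2}$. With Laplace noise, $\eta(x)=e^{-|x|}$ and $t(\eta)\ge e^{-|a|-\sigma}$, so (3) fails for every $n$. The same prior beliefs thus allow everything to be learned through one mechanism, and no distribution of full support through the other.

### 3.4 Discussion

An observer with a tiny $t(U)$ can give only tiny prior mass to populations in which $U$ is common. The data can promote these populations only if the rest of the prior explains the data badly enough. By Jensen's inequality, a prior cannot explain them worse than a power of $t(\eta)$. Theorem 1 says that this is the only constraint: doubt about ideal symbols can be overcome exactly when it is matched, up to a power, by doubt about actual ones.

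The form of the priors matters as well. Dirichlet processes [5] cannot make use of the freedom that (3) leaves.

**Proposition 1.** *A set of Dirichlet processes, of arbitrary strengths, that gives lower probability zero to a non-empty open set $U$ learns no distribution of full support.*

*Proof.* Shrinking $U$, we may choose a non-empty, relatively compact open set $U'$ disjoint from it. For small $a>0$, the set $V:=\{\theta(U)>a,\ \theta(U')>a\}$ is a neighbourhood of a given distribution of full support.

Under a Dirichlet process with $t(U)<1/2$, the event $B:=\{\theta(U'\,|\,\mathcal X\setminus U)>a\}$ is independent of $\theta(U)$. Fix a dataset. Its likelihood is bounded above, and by (1) it is bounded away from zero on $B\cap\{\theta(U)\le1/2\}$. Since $V\subseteq B\cap\{\theta(U)>a\}$, Markov's inequality gives
$$\Pi(V\,|\,\mathbf o)\le\frac{C\,t(U)}{1-2t(U)},$$
with $C$ independent of the prior. The lower posterior probability of $V$ is therefore zero. □

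### 3.5 The Case of Invariant Sets of Priors

Ignorance is often expressed by a symmetry, as in the translation-invariant classes of Pericchi and Walley [11] for a location parameter. This remains possible when the whole distribution is unknown.

**Theorem 2.** *Let $\mathcal X=\mathcal O=\mathbb R^d$ and let $\lambda(o\,|\,x)=\varphi(o-x)$, for a Lebesgue density $\varphi$, satisfy (A1)–(A3).*

1. *There is a translation-invariant set of priors that learns every distribution.*
2. *No set of priors closed under the rescaling $x\mapsto x/2$ learns a distribution of full support.*

*Proof.* 1. Let $S_z$ denote translation by $z$, and let $\Pi^\circ$ be any prior with full support on $\Theta$. We use a variant of Sethuraman's stick-breaking step [16], in which the new mass is placed around a fictitious actual symbol. Given $\theta$, draw independently $z$ from $\xi_\theta$, $H$ from $\Pi^\circ$, and $u$ uniformly from $(0,1)$. Then move to
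$$u\theta+(1-u)S_zH.$$
Call this Markov kernel $K$. Let $\Pi_x$ be the law of the state reached from $\delta_x$ after an independent random number of steps, equal to $j\ge0$ with probability $2^{-j-1}$. Since $K$ commutes with translations, $\{\Pi_x:x\in\mathbb R^d\}$ is translation invariant. Moreover, $\Pi_x\ge\frac12\Pi_xK$.

Fix $n$ such that $\mathcal O_n$ has positive Lebesgue measure. Given $W$ and $v$, it follows from (1) that the event $\{v/2\le u\le v,\ S_zH\in W\}$ has probability at least
$$\frac v{2n}\,\theta(\eta)^n\int_{\mathcal O_n}\Pi^\circ(S_z^{-1}W)\,dz.$$
The integral is positive and does not depend on $\theta$. On this event the new state has likelihood at least $L_{W,v}(\theta;\mathbf o)$. Together with $\Pi_x\ge\frac12\Pi_xK$ this gives (2), and Lemma 2 applies.

2. The repeated rescalings of any predictive distribution converge weakly to $\delta_0$. Since $\eta(0)>0$, this contradicts (3) for $U=\{|x|>1\}$. □

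By invariance, the set in the first statement is vacuous for every half-space.

## 4 Ignorance at the Actual Level

We return to the finite alphabet $\mathcal X=\{x_1,\dots,x_k\}$, with chances $\theta$ and emission matrix $\Lambda=(\lambda_{ij})$, where $\lambda_{ij}=P(\mathrm O=x_i\,|\,\mathrm X=x_j)$. Knowing a positive $\Lambda$ rules out ignorance about O. In view of Section 3.4, we now treat $\Lambda$ as unknown.

To make identification possible, we allow $r\ge1$ conditionally independent readings of each individual, as in [3]. Their law is
$$Q_{\theta,\Lambda}(i_1,\dots,i_r):=\sum_j\theta_j\lambda_{i_1j}\cdots\lambda_{i_rj}.$$
A dataset $\mathbf o$ consists of the readings of $N$ individuals, and priors are placed on the pair $(\theta,\Lambda)$.

### 4.1 Inference with a Mechanism Independent of the Chances

Imprecision about $\Lambda$ does not help by itself.

**Proposition 2.** *Suppose that $\theta$ and $\Lambda$ are independent under each prior in a set, and that $x_i$ has lower prior probability zero. Let $a>0$. For every dataset for which the posteriors are defined, the set $\{\theta_i>a,\ \min_{l,j}\lambda_{lj}>a\}$ has lower posterior probability zero.*

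*Proof.* The likelihood is at most one, and it is at least $a^{rN}$ when $\min\lambda_{lj}>a$. By independence, the posterior probability of the set is at most $a^{-rN}\Pi(\theta_i>a)\le a^{-rN-1}E_\Pi(\theta_i)$. □

So no pair $(\theta,\Lambda)$ with positive entries can be learned under near-ignorance, unless beliefs about the mechanism depend on the chances.

### 4.2 Inference with a Mechanism Dependent on the Chances

We keep the IDM unchanged for $\theta$. It consists of the Dirichlet densities $dir(s,\mathbf t)\propto\prod_i\theta_i^{st_i-1}$, with $s>0$ fixed and $\mathbf t$ in the open simplex. We add one precise conditional prior $\kappa(d\Lambda\,|\,\theta)$, and call the resulting joint priors $\Pi_{\mathbf t}$. They have a common compact support $\mathcal K$. Put
$$b_i(\theta):=P(\mathrm O=x_i\,|\,\theta)=\int(\Lambda\theta)_i\,\kappa(d\Lambda\,|\,\theta).$$
We assume the following on the closed simplex.

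- **(B1)** The kernel $\kappa(\cdot\,|\,\theta)$ is weakly continuous in $\theta$, and each $b_i$ is Lipschitz.
- **(B2)** For each $\theta$, almost surely $\lambda_{ij}>0$ whenever $\theta_j>0$ and $\theta_i+(\Lambda\theta)_i>0$.

By (B2), each $\Pi_{\mathbf t}$ is certain that every kind of mistake has positive probability. A known positive matrix is a special case.

**Theorem 3.** *Assume (B1) and (B2).*

1. *If $\theta_i=0<b_i(\theta)$ for some $i$ and $\theta$, then $\underline P(\mathrm X=x_i\,|\,\mathbf o)=0$ for every dataset.*
2. *Otherwise, all categories have positive lower posterior probability as soon as every symbol has been read.*
3. *In the second case, let the data come from $(\theta^*,\Lambda^*)\in\mathcal K$ with positive entries, and suppose that $Q_{\theta,\Lambda}=Q_{\theta^*,\Lambda^*}$ implies $\theta=\theta^*$ on $\mathcal K$. Then, for each $\varepsilon>0$, there is $c>0$ such that almost surely, for large $N$,*
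$$\sup_{\mathbf t}\Pi_{\mathbf t}(|\theta-\theta^*|\ge\varepsilon\,|\,\mathbf o)\le e^{-cN}.$$
*Moreover, for some $c>0$, almost surely*
$$\overline P(\mathrm X=x_i\,|\,\mathbf o)-\underline P(\mathrm X=x_i\,|\,\mathbf o)=O(\sigma_N^2+e^{-cN}),$$
*where $\sigma_N^2$ is the sum of the posterior variances of the $\theta_j$ under the single prior with $\mathbf t=\mathbf u:=(1/k,\dots,1/k)$.*

*Proof.* 1. By continuity, there is a point $\theta^0$ with $\theta^0_i=0<b_i(\theta^0)$ and $\theta^0_j>0$ for all $j\ne i$. With positive $\kappa(\cdot\,|\,\theta^0)$-probability we have $(\Lambda\theta^0)_i>0$. On this event, by (B2), every column $j\ne i$ of $\Lambda$ is positive. So the likelihood $\bar L(\theta)$, integrated over $\Lambda$, is positive at $\theta^0$. It is continuous by (B1).

Let $t_i\to0$ with the other coordinates equal. Then $dir(s,\mathbf t)$ converges weakly to a law whose support is the face $\{\theta_i=0\}$. Hence $E_{\mathbf t}(\theta_i\bar L)\to0$, while $E_{\mathbf t}(\bar L)$ has a positive limit.

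2. Each $b_i$ is Lipschitz and vanishes on $\{\theta_i=0\}$, so $b_i(\theta)\le C\theta_i$. We place the priors in an interval of measures, in the sense of [4]. Each $\Pi_{\mathbf t}$ is proportional to $h_{\mathbf t}\,\nu$, where
$$\nu(d\theta,d\Lambda):=\frac{d\theta}{\prod_i\theta_i}\,\kappa(d\Lambda\,|\,\theta),\qquad(\min_i\theta_i)^s\le h_{\mathbf t}(\theta):=\prod_i\theta_i^{st_i}\le1.$$

Suppose that every symbol has been read among the first $N_0$ individuals. Their likelihood is then at most $\min_i(\Lambda\theta)_i$. Let $\nu_0$ be $\nu$ multiplied by this likelihood. It is non-zero by (B2), and its total mass is at most
$$C\int\frac{\min_i\theta_i}{\prod_i\theta_i}\,d\theta\ \le\ C\int\prod_i\theta_i^{1/k-1}\,d\theta\ <\ \infty.$$
For every $\mathbf t$, the posterior mean of $\theta_i$ is therefore at least
$$\frac{\int\theta_i\,(\min_j\theta_j)^s\,d\nu_0}{\int d\nu_0}>0.$$

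3. Almost surely such an $N_0$ exists. The finite measure $\nu_0$ is concentrated on $\mathcal K$ and has the true pair in its support. Put
$$\ell(\theta,\Lambda):=\sum_zQ_{\theta^*,\Lambda^*}(z)\log Q_{\theta,\Lambda}(z).$$
This function is continuous with values in $[-\infty,0]$, and it attains its maximum $\ell^*$ only where $Q_{\theta,\Lambda}=Q_{\theta^*,\Lambda^*}$. By compactness, $\ell\le\ell^*-4c$ on $\mathcal K\cap\{|\theta-\theta^*|\ge\varepsilon\}$ for some $c>0$. On a small neighbourhood of the true pair, $\ell\ge\ell^*-c$ and $\min_i\theta_i$ is bounded away from zero.

Let $\ell_N$ be the mean log-likelihood of the individuals after the first $N_0$. The frequencies of the finitely many patterns $z$ converge to positive limits, and all the logarithms are non-positive. So for each $\delta>0$, eventually $(1+\delta)\ell\le\ell_N\le(1-\delta)\ell$ everywhere. Take $\delta$ small, and use $h_{\mathbf t}\le1$ in the numerator of Bayes rule and $h_{\mathbf t}\ge(\min_i\theta_i)^s$ in the denominator. The posterior probability of $\{|\theta-\theta^*|\ge\varepsilon\}$ is then at most $C'e^{-2c(N-N_0)}$, uniformly in $\mathbf t$. This proves the first claim.

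For the second, let $V$ be a closed ball around $\theta^*$ inside the open simplex. Conditioning on $\theta\in V$ changes all posterior means by an exponentially small amount. On $V$ the functions $g_{\mathbf t}:=h_{\mathbf t}/h_{\mathbf u}$ are Lipschitz and bounded away from zero, uniformly in $\mathbf t$. Conditionally on $\mathbf o$ and $V$,
$$E_{\mathbf t}(\theta_i)-E_{\mathbf u}(\theta_i)=\frac{\operatorname{Cov}_{\mathbf u}(\theta_i,g_{\mathbf t})}{E_{\mathbf u}(g_{\mathbf t})}.$$
By the Cauchy–Schwarz inequality, this is bounded in absolute value by a constant times the sum of the conditional variances of the $\theta_j$. That sum is at most $\sigma_N^2/\Pi_{\mathbf u}(V\,|\,\mathbf o)$. □

**Example 4.** Given $\theta$, draw $g_1,\dots,g_k$ independently from $dir(1,\theta)$, as in a hierarchical Dirichlet model [17]; coordinates with $\theta_i=0$ are zero. Let column $j$ of $\Lambda$ be $(e_j+g_j)/2$, where $e_j$ is the $j$-th unit vector. Then (B1) and (B2) hold, $b_i(\theta)=\theta_i$, and $\mathcal K$ consists of all pairs with $\lambda_{jj}\ge1/2$ for every $j$.

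Take $r=3$, and let the true pair have positive entries and $\lambda^*_{jj}>1/2$ for every $j$. By diagonal dominance, the columns $\Lambda^*_j$ are linearly independent. By Kruskal's theorem [9], the tensor $\sum_j\theta^*_j(\Lambda^*_j)^{\otimes3}$ then has only one decomposition into $k$ terms of rank at most one, up to their order. The constraint $\lambda_{jj}\ge1/2$ fixes the order, so Statement 3 applies.

Thus, with three readings per individual, the IDM learns any positive $\theta^*$ through any unknown positive mechanism that reads each category correctly more often than not. It starts from vacuous probabilities for both X and O.

### 4.3 Inference under Representation Invariance

The condition in Theorem 3 follows from the principle that motivated the IDM: inferences should not depend on how the categories are named, pooled or embedded in a larger set [18].

Take $r=1$ and fix $N$. Suppose that for each finite alphabet and each $\theta$ we have a law $P_\theta$ of the $N$ actual symbols, with the mechanism integrated out. The errors may be dependent. We call this family *representation invariant* if, for every map $\phi$ between finite alphabets, applying $\phi$ to each symbol turns $P_\theta$ into $P_{\phi\theta}$, where $\phi\theta$ is the image of $\theta$. The first part of the next result is a finite analogue of Kallenberg's description of exchangeable random measures [7].

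**Theorem 4.** *The family is representation invariant if and only if there is a distribution $w$ on the partitions of $\{1,\dots,N\}$ such that every $P_\theta$ arises as follows: draw a partition from $w$, and give each block one symbol drawn independently from $\theta$. In that case the following statements hold.*

1. *Each actual symbol has distribution $\theta$, that is, $b_i(\theta)=\theta_i$.*
2. *Under the IDM, every symbol that occurs in a dataset of positive probability has lower posterior probability at least $1/(N+s)$.*
3. *Suppose that each reading is wrong with probability at most $\varepsilon<1/N$, for all alphabets and all $\theta$. Then, for every $\mathbf t$ and every dataset, the posterior of $\theta$ is within total variation distance*
$$\frac{N\varepsilon\,(N+s)^N}{1-N\varepsilon}$$
*of the posterior that treats the observations as perfect.*

*Proof.* Families of the stated form are clearly invariant.

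Conversely, let $\theta$ be uniform on $M$ symbols, and let $w_M$ be the law of the partition given by the ties among the actual symbols. By invariance under permutations, the symbols of the blocks are a uniform sample without replacement. This is within total variation distance $N^2/M$ of a sample with replacement. Every $\theta$ whose coordinates are multiples of $1/M$ is an image of this uniform distribution. Let $M$ tend to infinity through a subsequence of the factorials along which $w_M$ converges, say to $w$. The representation follows for all rational $\theta$.

Applying invariance to the indicator of an event $A$ shows that a given reading falls in $A$ with a probability that depends only on $\theta(A)$. This dependence is monotone, as one sees from nested events. It is the identity on the rationals, and hence everywhere. This proves Statement 1.

Now take a coupling $\omega$ of $\theta$ and $\theta'$ whose mass off the diagonal is their total variation distance $d$. Then $P_\omega$ is a coupling of $P_\theta$ and $P_{\theta'}$, and by Statement 1 its two components differ with probability at most $Nd$. So $P_\theta$ is continuous in $\theta$, and the representation extends to all $\theta$.

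For a dataset with counts $n_i$, the likelihood is now
$$\sum_\pi w(\pi)\prod_i\theta_i^{a_i(\pi)}.$$
The sum runs over the partitions on whose blocks the dataset is constant, and $a_i(\pi)$ is the number of blocks with symbol $x_i$. We have $a_i\le n_i$, and $a_i\ge1$ whenever $n_i\ge1$. The posterior is therefore a mixture of Dirichlet laws with means $(a_i+st_i)/(\sum_ja_j+s)$. This proves Statement 2.

For Statement 3, let $\pi_0$ be the partition into singletons. For $\theta$ uniform on $M$ symbols, the readings are all distinct with probability at least $1-N\varepsilon-N^2/M$, and at most $w(\pi_0)$. Hence $w(\pi_0)\ge1-N\varepsilon$. Writing $(y)_a:=y(y+1)\cdots(y+a-1)$, we have
$$\frac{E_{\mathbf t}\prod_i\theta_i^{a_i}}{E_{\mathbf t}\prod_i\theta_i^{n_i}}=\frac{(s)_N}{(s)_{\sum_i a_i}}\prod_i\frac{(st_i)_{a_i}}{(st_i)_{n_i}}\le(N+s)^N,$$
because the small factors $st_i$ cancel. So the partitions other than $\pi_0$ have total posterior weight at most $N\varepsilon(N+s)^N/(1-N\varepsilon)$. The component of $\pi_0$ is the posterior for perfect observations. □

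**Example 5.** Given $\theta$, draw one vector $g$ from $dir(1,\theta)$. Let each reading equal the ideal symbol with probability $1-\varepsilon$, and otherwise be drawn from $g$. This family is representation invariant, by the aggregation property of Dirichlet laws. For $\varepsilon>0$ its emission matrix almost surely has no zero element under any $\Pi_{\mathbf t}$. Nevertheless, for each dataset, the lower and upper predictive probabilities converge to those of the ordinary IDM as $\varepsilon\to0$.

## 5 Conclusions

We have addressed the two questions left open in [13]. Learning from imperfect observations under prior ignorance is possible. For known mechanisms satisfying (A1)–(A3), condition (3) states exactly which prior beliefs allow it, and they then allow every distribution to be learned.

The IDM can be justified when the mechanism is uncertain and the beliefs about it obey the same invariance principle as the beliefs about the population. For a categorical variable and a known positive emission matrix, the negative result of [13, 14] stands.

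Two questions remain.

1. What replaces (3) when some mistakes are impossible? The data can then refute a prior outright, and the argument that gives one exponent for all open sets no longer applies.
2. Theorem 1 concerns fixed neighbourhoods of the truth. Can a set of priors with the ignorance of Corollary 1 also attain the minimax rates of deconvolution?
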